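\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ltot}{\mathcal{L}_{\ell,\mathrm{total}}}
\newcommand{\Lmax}{\mathcal{L}_{\ell,\mathrm{max}}}
\newcommand{\Col}{\mathsf{P}}

\title{Nearly Optimal Moment Bounds and Lipschitz Stability\\
for Persistence Statistics of High-Dimensional Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakayama bounded the $L^p$ norm of the degree-$\ell$ Vietoris--Rips total persistence of $N$ identically distributed points, in any dimension and under any dependence, by $O(N^{\ell+1+1/p})$ times the $L^p$ norm of one point. We show that for all $\ell\ge1$ and $p\ge1$ the optimal factor is $N^{\ell+1}\exp(-(\log N)^{1/2+o(1)})$. The upper bound is smaller than the number of $\ell$-simplices by more than any power of $\log N$, and it fails in general metric spaces. It follows from a dimension-free small-ball inequality for independent random vectors. The lower bound uses Reed--Solomon codes and holds even for independent samples. We also show that Nakayama's landscape-based Jensen--Shannon statistic, previously known to be $1/2$-H\"older, is Lipschitz. Our constant is best possible in positive degrees for the recommended value of the mixing parameter.
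\end{abstract}

% -----------------------------------------------
\section{Introduction}
% -----------------------------------------------
A topological summary of high-dimensional data needs two kinds of guarantee before it can be used for inference. One has to know how large it can be when little is assumed about the data, and how far it can move when the data are perturbed. Both guarantees should be independent of the ambient dimension.

Nakayama~\cite{nakayama} gave one result of each kind. Let $X=(X_1,\dots,X_N)$ consist of identically distributed, possibly dependent, random vectors in $\R^d$. If $\mathcal L$ is the total or the maximum persistence of the Vietoris--Rips diagram in degree $\ell$, then \cite[Section~3.3]{nakayama}
\begin{equation}\label{eq:old}
\E[\mathcal L(X)^p]\le 2^pN\min\Bigl\{\tbinom N{\ell+1},\tbinom N{\ell+2}\Bigr\}^p\,\E[\|X_1\|^p],\qquad p\ge1 .
\end{equation}
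The same paper introduces a two-sample statistic, called PL+JS, and proves that it is $1/2$-H\"older in the Hausdorff distance \cite[Section~4.2]{nakayama}.

The proof of \eqref{eq:old} allows every $\ell$-simplex to create a bar as long as the diameter of the cloud. In a general metric space this is correct up to a constant factor. We ask how much Euclidean geometry alone can save when the dimension is unrestricted, and we sharpen the stability theorem as well. There are three contributions.

\begin{enumerate}[label=(\arabic*)]
\item \textbf{The optimal moment bound.}
For total persistence in degree $\ell\ge1$ and large $N$, the $p$-th root of the best constant in \eqref{eq:old} lies between
\[
N^{\ell+1}e^{-C_\ell\sqrt{\log N\log\log N}}\qquad\text{and}\qquad 36\,N^{\ell+1}e^{-c\sqrt{\log N}}
\]
(Theorem~\ref{thm:main}). This is our main result.

\item \textbf{Dimension-free bounds on close pairs and persistent Betti numbers.}
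Suppose that, for each of two distributions, two independent samples are within distance $(1+\eps)r$ with probability at most $\eta$. Then independent samples from the two distributions are within distance $r$ with probability at most $8\eta^{c_1/\log(1/\eps)}$ (Proposition~\ref{prop:smallball}). We deduce a bound on the number of classes that survive from scale $r$ to scale $(1+\eps)r$ (Proposition~\ref{prop:betti}).

\item \textbf{Lipschitz stability.}
The PL+JS statistic is Lipschitz in the Hausdorff distance. The constant is explicit, and it is optimal in positive degrees when the mixing parameter is zero (Theorem~\ref{thm:lip}).
\end{enumerate}

% -----------------------------------------------
\section{Background and Related Work}
% -----------------------------------------------
\subsection{Extremal Persistence of Point Clouds}
In a fixed dimension, packing arguments restrict Vietoris--Rips homology. Goff~\cite{goff} proved that the first Betti number is $O(N)$ and that the $\ell$-th is $o(N^\ell)$ for $\ell\ge2$. Schweinhart~\cite{schweinhart} showed that there are $O(N)$ bars in degree one. Edelsbrunner, Kahle and Kanazawa~\cite{ekk} showed that $O(N)$ classes survive from $r$ to $(1+\eps)r$, which also follows from the sparse filtrations of Sheehy~\cite{sheehy}. All these estimates depend on the dimension.

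Without any geometry, the answer is different. The $\ell$-th Betti number of a flag complex is maximized by the balanced complete $(\ell+1)$-partite graph; see Beers and Botnan~\cite{bb}, who also study total persistence of edgewise filtrations. With the graph metric, as used by McCabe~\cite{mccabe}, this example has diameter $2$ and $(N/(\ell+1)-1)^{\ell+1}$ bars of length $1$. For Euclidean clouds of unrestricted dimension and unit diameter, we know of no earlier bound on total persistence of order $o(N^{\ell+1})$.

\subsection{Related Work on the Methods}
Comparisons between small-ball probabilities were studied by Alon and Yuster~\cite{ay} and by Li and Madiman~\cite{lm}, with constants that grow with the dimension. Our proof splits a measure into pieces that contain no dense smaller cluster, an idea taken from the data-dependent hashing of Andoni and Razenshteyn~\cite{ar}. To control two such pieces we estimate the moments of a Gaussian polynomial. That estimate is in the spirit of Lata{\l}a~\cite{latala}, and it uses PAC-Bayesian smoothing, which Aden-Ali~\cite{adenali} applied to reprove Lata{\l}a's theorem. We need constants that are only exponential in the degree, and we obtain them by working with complex Gaussian vectors.

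In degree one, the configuration behind our lower bound is the Reed--Solomon gadget of Karthik and Manurangsi~\cite{km}, which was designed for the closest pair problem and inspired by~\cite{dms}. We combine randomly shifted gadgets of this type to reach every degree. The Lipschitz bound uses a classical comparison of the Jensen--Shannon and Hellinger distances; see, for example, \cite{topsoe}.

% -----------------------------------------------
\section{Persistence Statistics and Moment Bounds}
% -----------------------------------------------
\subsection{Persistence Statistics}
Let $x=(x_1,\dots,x_N)\in(\R^d)^N$, with repetitions allowed, and let $[N]=\{1,\dots,N\}$. The Vietoris--Rips complex $K_r$ consists of the nonempty $\sigma\subset[N]$ with $\|x_i-x_j\|\le r$ for all $i,j\in\sigma$. Homology has coefficients in $\mathbb Z/2\mathbb Z$. We write $\mathcal D_\ell(x)$ for the multiset of finite bars $[s,t)$ in degree $\ell$, and
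\[
\Ltot(x)=\sum_{[s,t)\in\mathcal D_\ell(x)}(t-s),\qquad
\Lmax(x)=\max_{[s,t)\in\mathcal D_\ell(x)}(t-s),
\]
with $\max\emptyset=0$. Repeating a point does not change $\mathcal D_\ell(x)$. For $\ell\ge1$ all bars are finite, and
\[
\beta_\ell(r,r'):=\operatorname{rank}\bigl(H_\ell(K_r)\to H_\ell(K_{r'})\bigr)
\]
is the number of bars with $s\le r\le r'<t$. The standard pairing assigns to each bar its own $\ell$-simplex, whose diameter is the birth time~\cite{eh}.

Balls $B(z,r)$ are closed, $\log$ is the natural logarithm, and $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a scalar random variable $Z$.

\subsection{Moment Bounds for General Distributions}

\begin{theorem}[Nearly Optimal Moment Bounds]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for every $\ell\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For all $d,N\ge1$ and $x\in(\R^d)^N$,
\begin{equation}\label{eq:det}
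\Ltot(x)\le 36\,N^{\ell+1}e^{-c\sqrt{\log N}}\cdot\frac1N\sum_{i=1}^N\|x_i\| .
\end{equation}
Consequently, if $X_1,\dots,X_N$ are identically distributed, with arbitrary dependence, then for all $p\ge1$,
\[
\E[\Ltot(X)^p]\le\Bigl(36\,N^{\ell+1}e^{-c\sqrt{\log N}}\Bigr)^p\,\E[\|X_1\|^p].
\]
\item There are constants $C_\ell,N_\ell$ such that, for every $N\ge N_\ell$, some independent and identically distributed unit vectors $X_1,\dots,X_N$ in dimension $d=N^{o(1)}$ satisfy, for all $p\ge1$,
\[
\E[\Ltot(X)^p]\ge\Bigl(N^{\ell+1}e^{-C_\ell\sqrt{\log N\log\log N}}\Bigr)^p .
\]
\end{enumerate}
\end{theorem}

Part (i) is obtained by integrating the following estimate over all scales.

\begin{proposition}[Dimension-Free Persistent Betti Numbers]\label{prop:betti}
Let $c_1$ be the constant of Proposition~\ref{prop:smallball}. For $\ell\ge1$, $x\in(\R^d)^N$, $r>0$ and $0<\eps\le1/2$,
\[
\beta_\ell\bigl(r,(1+\eps)r\bigr)\le 2\,N^{\ell+1-c_1/(4\log(1/\eps))}.
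\]
\end{proposition}

This rests in turn on a statement that involves no topology. For Borel measures $\mu,\nu$ on $\R^d$, put
\[
\Col_r(\mu,\nu)=(\mu\otimes\nu)\{(x,y):\|x-y\|\le r\}.
\]

\begin{proposition}[Small-Ball Inequality]\label{prop:smallball}
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $\mu,\nu$ be Borel measures on $\R^d$ of mass at most $1$, and let $r>0$, $0<\eps\le1/2$ and $\eta\ge0$. If $\Col_{(1+\eps)r}(\mu,\mu)\le\eta$ and $\Col_{(1+\eps)r}(\nu,\nu)\le\eta$, then
\[
\Col_r(\mu,\nu)\le 8\,\eta^{\,c_1/\log(1/\eps)} .
\]
\end{proposition}

\begin{remark}[Role of the exponent]
Positive definiteness of the kernel $e^{-s\|x-y\|^2}$ gives
$e^{-sr^2}\Col_r(\mu,\nu)\le\eta+e^{-s(1+\eps)^2r^2}$ for all $s>0$, and hence $\Col_r(\mu,\nu)\le2\eta^{1-(1+\eps)^{-2}}$. This exponent has order $\eps$, so for $\eta=1/N$ the bound is vacuous once $\eps$ is much smaller than $1/\log N$. Theorem~\ref{thm:main} requires $\eps$ as small as $e^{-c\sqrt{\log N}}$.
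\end{remark}

\subsection{The Small-Ball Inequality}
The proof of Proposition~\ref{prop:smallball} uses three lemmas. The first says that the moments of an inner product must grow at a Gaussian rate, unless some one-dimensional marginal is large. A prime on a random vector denotes an independent copy.

\begin{lemma}[Growth of Inner-Product Moments]\label{lem:growth}
Let $\xi,\chi$ be independent bounded random vectors in $\R^d$. Let $p\ge2$ be even, let $h\ge1$ be an integer, and put $m=ph^2$ and
\[
a=\|\ip\chi{\chi'}\|_p,\qquad b=\|\ip\xi{\xi'}\|_m,\qquad \sigma=\sup_{\|u\|=1}\|\ip\chi u\|_p .
\]
Then
\[
\|\ip\xi\chi\|_p^2\le 28\,b\,\Bigl(\frac ah+\sigma^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a standard complex Gaussian vector in $\C^d$, and write $y\cdot z=\sum_i y_iz_i$. We use the facts (G1)--(G5) of Appendix~\ref{app}. Consider the homogeneous polynomial
\[
Q(z)=\E[(\chi\cdot z)^p],\qquad z\in\C^d .
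\]
Since $\|\ip\xi\chi\|_p^p=\E Q(\xi)$, we may assume $Q\not\equiv0$.

\emph{Step 1: shifted second moments.}
Let $v\in\C^d$. Separating real and imaginary parts and applying Minkowski's inequality in $L^{p/2}$ gives $\|\chi\cdot v\|_p\le\sigma\|v\|$. By independence, $\|(\chi\cdot v)\overline{(\chi'\cdot v)}\|_p\le\sigma^2\|v\|^2$. Now (G1), H\"older's inequality and $\binom pj j!\le p^j$ give, for $s>0$,
\begin{align}
\E|Q(v+\sqrt s\,\zeta)|^2
&=\sum_{j=0}^p\binom pj^2 j!\,s^j\,
\E\Bigl[\bigl((\chi\cdot v)\overline{(\chi'\cdot v)}\bigr)^{p-j}\ip\chi{\chi'}^j\Bigr]\notag\\
&\le\bigl(psa+\sigma^2\|v\|^2\bigr)^p. \label{eq:second}
\end{align}

\emph{Step 2: a bound for all shifts simultaneously.}
Put
\[
G(w)=\E|Q(w+\sqrt h\,\zeta)|^2>0,\qquad R(z,w)=|Q(z+w)|^{2h}/G(w)^h .
\]
By (G2), $\E R(\zeta,w)\le1$ for every $w$. By Fubini's theorem and Markov's inequality, the set
\[
E=\{z\in\C^d:\ \E R(z,2\sqrt h\,\zeta)\le2\}
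\]
satisfies $\PP(\zeta\in E)\ge1/2$. It is closed by Fatou's lemma.

Fix $z\in E$ and any $v\in\C^d$, and let $W=v+2\sqrt h\,\zeta$. Then $\E G(W)=\E|Q(v+\sqrt{5h}\,\zeta)|^2$. Using (G3), and then (G4), Jensen's inequality and \eqref{eq:second}, we get
\begin{align*}
2h\log|Q(z+v)|&\le \E\log R(z,W)+h\,\E\log G(W)\\
&\le\log2+\frac{\|v\|^2}{4h}+ph\log\bigl(5pha+\sigma^2\|v\|^2\bigr).
\end{align*}
Set $\Gamma=5a/h+4\sigma^2$. Since $\max\{1,y\}\le e^y$ for $y\ge0$, we have
$5pha+\sigma^2\|v\|^2\le m\Gamma e^{\|v\|^2/(4m)}$. Multiplying the last display by $h$ and exponentiating therefore gives
\[
|Q(z+v)|^{2h^2}\le 2^h(m\Gamma)^m e^{\|v\|^2/2},\qquad z\in E,\ v\in\C^d .
\]
Apply this with $z$ a nearest point of $E$ to $\zeta$ and $v=\zeta-z$. By (G5),
\begin{equation}\label{eq:chaos}
\E|Q(\zeta)|^{2h^2}\le2^{h+1}(m\Gamma)^m\le(2m\Gamma)^m .
\end{equation}

\emph{Step 3: duality.}
Let $P(z)=\E[(\xi\cdot z)^m]$. By (G1), $\E|P(\zeta)|^2=m!\,b^m$. The polynomial $Q$ is nonnegative on $\R^d$, and $Q^{h^2}$ is homogeneous of degree $m$. Jensen's inequality, (G1), the Cauchy--Schwarz inequality and \eqref{eq:chaos} yield
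\[
\|\ip\xi\chi\|_p^{m}\le\E\bigl[Q(\xi)^{h^2}\bigr]
=\frac1{m!}\E\bigl[Q(\zeta)^{h^2}\overline{P(\zeta)}\bigr]
\le\Bigl(\frac{(2m\Gamma b)^m}{m!}\Bigr)^{1/2}\le(2e\Gamma b)^{m/2}.
\]
The lemma follows because $10e<28$.
\end{proof}

We now fix the parameters for Proposition~\ref{prop:smallball}. By scaling, we take $r=\sqrt2$. For an even integer $p\ge2$, put
\[
h=2^{12},\qquad m=ph^2,\qquad \omega=\tfrac12(2h)^{-p},\qquad J=\lceil h\log(1/\eps)\rceil .
\]
In the next two lemmas we assume that $0<\eps\le1/2$, that $\mu$ has mass at most $1$, and that
\begin{equation}\label{eq:eta}
\Col_{(1+\eps)\sqrt2}(\mu,\mu)\le\omega^{2J+2}(\eps/2)^{m+1}.
\end{equation}
Let $\mu_U$ denote the restriction of $\mu$ to $U$, normalized to have mass $1$. Then
\begin{equation}\label{eq:cond}
\mu(U)\ge\omega^{J+1}\quad\Longrightarrow\quad
\Col_{(1+\eps)\sqrt2}(\mu_U,\mu_U)\le(\eps/2)^{m+1}.
\end{equation}

\begin{definition}[Cell]
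A Borel set $U$ is a \emph{cell} of $\mu$, with center $z$ and excess $t\in(\eps,1]$, if $\mu(U)\ge\omega^{J+1}$, $U\subset B(z,\sqrt{1+t})$, and every ball of radius $\sqrt{1+(1-1/h)t}$ has $\mu_U$-measure less than $\omega$.
\end{definition}

\begin{lemma}[Decomposition into Cells]\label{lem:cells}
There is a partition of $\R^d$ into finitely many cells of $\mu$ and a remainder $W$ such that $\mu(W\cap B)<\omega$ for every ball $B$ of radius $\sqrt2$.
\end{lemma}

\begin{proof}
Every cell has measure at least $\omega^{J+1}$, so only finitely many disjoint cells can be removed. It is therefore enough to find a cell inside any Borel set $U_0$ that lies in a ball of radius $\sqrt2$ and has $\mu(U_0)\ge\omega$.

Let $t_j=(1-1/h)^j$, so that $t_0=1$ and $t_J\le\eps$. Suppose that $j\le J$, and that $U_j\subset U_0$ lies in a ball of radius $\sqrt{1+t_j}$ and has $\mu(U_j)\ge\omega^{j+1}$. Let $Y$ have law $\mu_{U_j}$. By \eqref{eq:cond},
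\[
1+t_j\ge\E\|Y-\E Y\|^2=\tfrac12\E\|Y-Y'\|^2\ge(1+2\eps)(1-\eps/4)>1+\eps .
\]
Thus $t_j>\eps$, and so $j<J$. If $U_j$ is not a cell with excess $t_j$, then its intersection $U_{j+1}$ with some ball of radius $\sqrt{1+t_{j+1}}$ has measure at least $\omega^{j+2}$, and we repeat the argument. The index cannot reach $J$, so the process ends with a cell.
\end{proof}

\begin{lemma}[Estimates within a Cell]\label{lem:incell}
Let $U$ be a cell with center $z$ and excess $t$. Let $Y$ have law $\mu_U$, and put $\xi=Y-z$. For every unit vector $u$:
\begin{enumerate}[label=(\alph*)]
\item $\PP\bigl(\|\xi\|^2\le1+(1-1/h)t\bigr)\le\omega$ and $\PP\bigl(\ip\xi u^2\ge t/h\bigr)\le2\omega$;
\item $\|\ip\xi{\xi'}\|_m\le2t$;
\item $\|\ip\xi u\|_p^2\le2t/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound is part of the definition. For the second, let $\lambda=\sqrt{t/h}$. If $\ip\xi u\ge\lambda$, then $\|\xi-\lambda u\|^2\le1+t-\lambda^2$, which has probability less than $\omega$. The same holds for $-u$.

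(b) Let $Z=\ip\xi{\xi'}$. Always $|Z|\le2$. Moreover $Z\le1+t-\frac12\|\xi-\xi'\|^2$, so $\PP(Z>t)\le(\eps/2)^{m+1}$ by \eqref{eq:cond}. The integer $m+1$ is odd, and $\E Z^{m+1}=\|\E\,\xi^{\otimes(m+1)}\|^2\ge0$. Hence, using $\eps<t$,
\[
\E|Z|^{m+1}\le2\,\E\max\{Z,0\}^{m+1}\le2(t^{m+1}+\eps^{m+1})\le(2t)^{m+1}.
\]

(c) By (b) and $2p\le m$,
\[
\E\ip\xi u^{2p}=\ip{\E\,\xi^{\otimes2p}}{u^{\otimes2p}}\le\|\E\,\xi^{\otimes 2p}\|=(\E Z^{2p})^{1/2}\le(2t)^p .
\]
Together with (a) and the Cauchy--Schwarz inequality, this gives
\[
\E\ip\xi u^p\le(t/h)^{p/2}+(2\omega)^{1/2}(2t)^{p/2}=2(t/h)^{p/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smallball}]
Suppose first that \eqref{eq:eta} holds for both $\mu$ and $\nu$, and decompose both by Lemma~\ref{lem:cells}. Pairs with a point in one of the two remainders contribute at most $2\omega$ to $\Col_{\sqrt2}(\mu,\nu)$.

Let $U$ be a cell of $\mu$ with center $z_1$ and excess $t_1$, and let $V$ be a cell of $\nu$ with center $z_2$ and excess $t_2$. Take independent vectors $z_1+\xi$ and $z_2+\chi$ with laws $\mu_U$ and $\nu_V$, and put $t=t_1+t_2$. Lemmas~\ref{lem:growth} and~\ref{lem:incell} give
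\[
\|\ip\xi\chi\|_p^2\le28\cdot2t_1\cdot\frac{4t_2}h\le\frac{56\,t^2}h\le\frac{t^2}{64}.
\]
Hence $\PP(\ip\xi\chi\ge t/4)\le2^{-p}$. Write $z_1-z_2=\lambda u$ with $\|u\|=1$. By Lemma~\ref{lem:incell}(a), outside an event of probability at most $6\omega+2^{-p}$,
\begin{align*}
\|z_1+\xi-z_2-\chi\|^2
&=\|\xi-\chi\|^2+2\lambda\ip{\xi-\chi}u+\lambda^2\\
&\ge\|\xi\|^2+\|\chi\|^2-2\ip\xi\chi-\ip{\xi-\chi}u^2\\
&\ge2+\Bigl(1-\frac1h\Bigr)t-\frac t2-\frac{2t}h>2 .
\end{align*}
Summing over all pairs of cells, with weights $\mu(U)\nu(V)$, we obtain
\begin{equation}\label{eq:twop}
\Col_{\sqrt2}(\mu,\nu)\le8\omega+2^{-p}\le2^{1-p}.
\end{equation}

It remains to choose $p$. Since $h$ is an absolute constant and $\eps\le1/2$, the right side of \eqref{eq:eta} is at least $\eps^{Ap}$ for an absolute constant $A\ge2$. We may assume $\eta>0$. Put
\[
c_1=\frac{\log2}A,\qquad y=\frac{\log(1/\eta)}{A\log(1/\eps)},
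\]
so that the asserted bound is $2^{3-y}$. It is trivial if $y<2$. Otherwise choose an even $p\in(y-2,y]$. Then $p\ge2$ and $\eta\le\eps^{Ap}$, so \eqref{eq:twop} applies and gives the result.
\end{proof}

\subsection{From Close Pairs to Total Persistence}

\begin{proof}[Proof of Proposition~\ref{prop:betti}]
Let $r'=(1+\eps)r$, $\beta=\beta_\ell(r,r')$ and $\alpha=c_1/\log(1/\eps)\le1$. We may assume $N\ge\ell+1$. The $\ell$-simplices of $K_r$ span a subspace of dimension at least $\beta$ in the quotient of the $\ell$-chains of $K_{r'}$ by its $\ell$-boundaries. So there is a family $\mathcal H$ of $\beta$ such simplices with the property that
\begin{equation}\label{eq:indep}
\text{no nonzero chain supported on $\mathcal H$ is a boundary in $K_{r'}$.}
\end{equation}

For an edge $\{i,j\}$ of $K_{r'}$, let $\mathcal H_{ij}$ be the family of $\ell$-element sets $\sigma$ such that $\sigma\cup\{i\}$ and $\sigma\cup\{j\}$ both belong to $\mathcal H$. We claim that
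\begin{equation}\label{eq:link}
|\mathcal H_{ij}|\le\tbinom N{\ell-1}.
\end{equation}
Indeed, the boundary map, augmented when $\ell=1$, sends the span of $\mathcal H_{ij}$ into a space of dimension $\binom N{\ell-1}$. If \eqref{eq:link} failed, some nonempty $\mathcal Z\subset\mathcal H_{ij}$ would have $\sum_{\sigma\in\mathcal Z}\partial\sigma=0$. Each $\sigma\cup\{i,j\}$ is a simplex of $K_{r'}$, and
\[
\partial\sum_{\sigma\in\mathcal Z}(\sigma\cup\{i,j\})
=\sum_{\sigma\in\mathcal Z}\bigl((\sigma\cup\{i\})+(\sigma\cup\{j\})\bigr)\ne0 .
\]
This contradicts \eqref{eq:indep}.

For each $(\ell-1)$-element set $\tau\subset[N]$, let $G_\tau$ be the graph on $[N]$ in which $i\sim k$ if $\tau\cup\{i,k\}\in\mathcal H$. Its edges have length at most $r$. Let $\rho_\tau N^2$ be its number of ordered adjacent pairs, and put
\[
\mu_{\tau,k}=\frac1N\sum_{i\sim k}\delta_{x_i},\qquad
\eta_{\tau,k}=\Col_{r'}(\mu_{\tau,k},\mu_{\tau,k}).
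\]
The sum $N^2\sum_{\tau,k}\eta_{\tau,k}$ counts the tuples $(\tau,k,i,j)$ with $i\sim k\sim j$ in $G_\tau$ and $\|x_i-x_j\|\le r'$. At most $N^2\binom N{\ell-1}$ of them have $i=j$. In the others $\tau\cup\{k\}\in\mathcal H_{ij}$, so by \eqref{eq:link} there are at most $\ell N^2\binom N{\ell-1}$ of those. Averaging over uniformly chosen $\tau$ and $k$, we therefore have
\begin{equation}\label{eq:avg}
\E\,\eta_{\tau,k}\le\frac{\ell+1}N,\qquad
\E\,\rho_\tau=\frac{\ell(\ell+1)\beta}{N^2\binom N{\ell-1}}\ge\frac{(\ell+1)!\,\beta}{N^{\ell+1}} .
\end{equation}

Two applications of the Cauchy--Schwarz inequality show that $G_\tau$ has at least $\rho_\tau^4N^4$ closed walks $k\sim i\sim j\sim k'\sim k$. For fixed $k,k'$ there are at most $N^2\Col_r(\mu_{\tau,k},\mu_{\tau,k'})$ such walks. Apply Proposition~\ref{prop:smallball} with $\eta=\eta_{\tau,k}+\eta_{\tau,k'}$, and average over independent uniform $\tau,k,k'$. Jensen's inequality and \eqref{eq:avg} give
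\[
(\E\rho_\tau)^4\le\E\rho_\tau^4\le8\,\E(\eta_{\tau,k}+\eta_{\tau,k'})^\alpha
\le8\Bigl(\frac{2(\ell+1)}N\Bigr)^\alpha\le16(\ell+1)N^{-\alpha}.
\]
The second part of \eqref{eq:avg} now yields $\beta\le2N^{\ell+1-\alpha/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $R=N^{-1}\sum_i\|x_i\|$. Fix $0<\eps\le1/2$ and let $\delta=2N^{-c_1/(4\log(1/\eps))}$. Every bar $[s,t)$ satisfies $t-s\le\eps s+\max\{t-(1+\eps)s,0\}$. The birth times add up to at most
\[
\sum_{|\sigma|=\ell+1}\ \sum_{i\in\sigma}\|x_i\|\le N^{\ell+1}R .
\]
Hence
\begin{equation}\label{eq:split}
\Ltot(x)\le\eps N^{\ell+1}R+(1+\eps)\int_0^\infty\beta_\ell\bigl(r,(1+\eps)r\bigr)\,dr .
\end{equation}

For large $r$ we merge the points near the origin, as in the snapping argument of~\cite{ekk}. Let $I=\{i:\|x_i\|\le\eps r/2\}$ and $n=N-|I|$, so that $n\le\min\{N,2NR/(\eps r)\}$. Let $\varphi$ send all of $I$ to one of its elements and fix the other indices. For $\sigma\in K_r$, the set $\sigma\cup\varphi(\sigma)$ has diameter at most $(1+\eps)r$. Thus $\varphi$ is contiguous to the inclusion $K_r\subset K_{(1+\eps)r}$, and the two induce the same map in homology. The image of $\varphi$ has at most $n+1$ vertices, so
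\[
\beta_\ell\bigl(r,(1+\eps)r\bigr)\le\binom{n+1}{\ell+1}\le n^{\ell+1}\le N^{\ell+1}\Bigl(\frac{2R}{\eps r}\Bigr)^2 .
\]
Combining this with Proposition~\ref{prop:betti}, the integral in \eqref{eq:split} is at most
\[
N^{\ell+1}\int_0^\infty\min\Bigl\{\delta,\Bigl(\frac{2R}{\eps r}\Bigr)^2\Bigr\}\,dr
=\frac{4\sqrt\delta}\eps\,N^{\ell+1}R .
\]
Therefore $\Ltot(x)\le(\eps+6\sqrt\delta/\eps)\,N^{\ell+1}R$.

Let $c=\sqrt{c_1}/4$ and $\eps_0=e^{-c\sqrt{\log N}}$. If $\eps_0\le1/2$, take $\eps=\eps_0$. Then $\delta=2\eps_0^4$, and $\eps+6\sqrt\delta/\eps\le10\eps_0$. Otherwise take $\eps=1/2$. Since $\delta\le2$, we then have $\eps+6\sqrt\delta/\eps\le18\le36\eps_0$. This proves \eqref{eq:det}. The moment bound follows from $(N^{-1}\sum_i\|X_i\|)^p\le N^{-1}\sum_i\|X_i\|^p$.
\end{proof}

\begin{remark}[Gaussian mixtures]
The moment, tightness and tail estimates for Gaussian mixtures in \cite[Section~3.4]{nakayama} use the topology only through the constant in \eqref{eq:old}. For total persistence in positive degree, they therefore hold with the constant of Theorem~\ref{thm:main}(i). Our $c$ is small, so the gain concerns the order of growth in $N$.
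\end{remark}

\subsection{Point Clouds with Large Total Persistence}
For $\ell=1$, the configuration in the next lemma is that of~\cite{km}.

\begin{lemma}[A Multipartite Reed--Solomon Cloud]\label{lem:rs}
Let $\ell,k\ge1$, and let $q\ge\ell k$ be a prime power. Put $n=q^k$ and $\rho=(\ell k)^{-\ell k\binom{\ell+1}2}$. There is a cloud $x$ of $(\ell+1)n$ unit vectors in dimension $\binom{\ell+1}2q^2$ such that
\[
\Ltot(x)\ge\frac{\rho\,n^{\ell+1}-(\ell+1)n^\ell}{2\ell q}.
\]
\end{lemma}

\begin{proof}
For $0\le i<j\le\ell$, choose independent uniformly random monic polynomials $g_{ij}$ of degree $\ell k$ over $\mathbb F_q$, and set $g_{ji}=0$. Index the coordinates by triples $(\{i,j\},u,v)$ with $i\ne j$ and $u,v\in\mathbb F_q$. For $0\le i\le\ell$ and each polynomial $f$ of degree less than $k$, let $x_{i,f}$ be $(\ell q)^{-1/2}$ times the indicator vector of
\[
\bigl\{(\{i,j\},u,f(u)+g_{ij}(u)):\ j\ne i,\ u\in\mathbb F_q\bigr\}.
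\]
This is a unit vector. If $f\ne f'$, then $\ell q\ip{x_{i,f}}{x_{i,f'}}\le\ell(k-1)\le\ell k-1$. If $i<j$, then $\ell q\ip{x_{i,f}}{x_{j,f'}}$ is the number of distinct roots of $g_{ij}+f-f'$ in $\mathbb F_q$, which is at most $\ell k$.

Define $r_0,r_1\in[0,\sqrt2]$ by $r_0^2=2-2k/q$ and $r_1^2=r_0^2+2/(\ell q)$. Then $r_1-r_0\ge1/(2\ell q)$. For $r\in[r_0,r_1)$, the edges of $K_r$ are exactly the pairs $(i,f),(j,f')$ with $i<j$ for which $g_{ij}+f-f'$ has $\ell k$ distinct roots in $\mathbb F_q$. In particular $K_r$ is $(\ell+1)$-partite. It has no $(\ell+1)$-simplices, and it has at most $(\ell+1)n^\ell$ simplices of dimension $\ell-1$.

Fix $f_0,\dots,f_\ell$. The polynomials $g_{ij}+f_i-f_j$, for $i<j$, are independent and uniform among the monic polynomials of degree $\ell k$. Each has $\ell k$ distinct roots with probability $\binom q{\ell k}q^{-\ell k}\ge(\ell k)^{-\ell k}$. So the expected number of $\ell$-simplices is at least $\rho n^{\ell+1}$, and some choice of the $g_{ij}$ gives at least this many. For that choice,
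\[
\dim H_\ell(K_r)=\dim\ker\partial_\ell\ge\rho n^{\ell+1}-(\ell+1)n^\ell,\qquad r_0\le r<r_1 .
\]
Since $\Ltot(x)=\int_0^\infty\dim H_\ell(K_r)\,dr$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put
\[
\Theta=\sqrt{\log N\log\log N},\qquad k=\Bigl\lceil\sqrt{\log N/\log\log N}\Bigr\rceil,\qquad N'=\frac N{2(\ell+1)\log N}.
\]
Let $q$ be the largest power of $2$ with $q^k\le N'$, and use the notation of Lemma~\ref{lem:rs}. Then $n\ge2^{-k}N'$, $\log q=(1+o(1))\Theta$, and $\log(1/\rho)=O_\ell(\Theta)$. For large $N$ it follows that $q\ge\ell k$ and $\rho n\ge2(\ell+1)$. The lemma thus gives a cloud $x$ in dimension $N^{o(1)}$ with
\[
\Ltot(x)\ge\frac{\rho n^{\ell+1}}{4\ell q}\ge N^{\ell+1}e^{-O_\ell(\Theta)} .
\]
Draw $X_1,\dots,X_N$ independently and uniformly from $x$. The cloud has at most $N/(2\log N)$ points, so the probability that some point is never drawn is at most $Ne^{-2\log N}\le1/2$. If every point is drawn, then $\Ltot(X)=\Ltot(x)$. This proves the claim for $p=1$, and Jensen's inequality gives it for all $p\ge1$.
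\end{proof}

\begin{remark}[Optimality of the small-ball exponent]
In Lemma~\ref{lem:rs} take $\ell=1$, fix $k$, and let $q\to\infty$. Let $\mu,\nu$ be uniform on the two parts, and take $r=r_0$ and $\eps=1/(4q)$. Then $(1+\eps)r<r_1$, so the hypotheses of Proposition~\ref{prop:smallball} hold with $\eta=q^{-k}$, while $\Col_r(\mu,\nu)\ge k^{-k}$. Hence the order $1/\log(1/\eps)$ of the exponent cannot be improved.
\end{remark}

\subsection{Degree Zero and Maximum Persistence}
The other statistics covered by \eqref{eq:old} are elementary. We record their orders for completeness.

\begin{proposition}\label{prop:rest}
Let $C^*$ be the least constant such that $\E[\mathcal L(X)^p]\le C^*\E[\|X_1\|^p]$ for all $d$ and all identically distributed $X_1,\dots,X_N$.
\begin{enumerate}[label=(\roman*)]
\item If $\mathcal L=\mathcal L_{0,\mathrm{total}}$, then $(\sqrt2\,(N-1))^p\le C^*\le(2N)^p$.
\item If $\mathcal L=\Lmax$, $\ell\ge0$ and $N\ge2\ell+2$, then $(1-2^{-1/2})^pN/(2\ell+1)\le C^*\le2^{p-1}N$.
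\end{enumerate}
\end{proposition}

\begin{proof}
The quantity $\mathcal L_{0,\mathrm{total}}(x)$ is the length of a minimum spanning tree. Comparison with a path bounds it by $2\sum_i\|x_i\|$. Also $\Lmax(x)^p\le\max_{i,j}\|x_i-x_j\|^p\le2^{p-1}\sum_i\|x_i\|^p$. These give the upper bounds.

For the lower bounds, list a fixed cloud in uniformly random order. In (i) use $N$ orthonormal vectors. In (ii) use the points $e_1\pm e_j$, $1\le j\le\ell+1$, padded with copies of the origin. This cloud has a bar of length at least $2-\sqrt2$ in degree $\ell$, and $\sum_i\|x_i\|^p\le(2\ell+1)2^p$.
\end{proof}

% -----------------------------------------------
\section{Stability of the PL+JS Statistic}
% -----------------------------------------------
\subsection{Definition of the Statistic}
We restate the construction of \cite[Section~4.1]{nakayama} in an equivalent form. Fix $M\in\mathbb N$, $S>0$, $\gamma\in[0,1]$ and $\theta\in(0,1]$, and put $\kappa=\theta S/4$. The $j$-th landscape layer $\lambda_j(y)$ of $x$ is the $j$-th largest of the numbers $\max\{0,\min\{y-s,t-y\}\}$, $[s,t)\in\mathcal D_\ell(x)$, and it is zero if there are fewer than $j$ bars~\cite{bubenik}.

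\begin{definition}[PL+JS Statistic]
On $[0,S]$, let
\[
f_x=\frac1M\sum_{j=1}^M\lambda_j,\qquad
g_x=\frac{f_x+\kappa}{\int_0^S(f_x+\kappa)},\qquad
p_x=(1-\gamma)g_x+\frac\gamma S .
\]
Then $T_\ell(x^{(1)},x^{(2)})=d_{\mathrm{JS}}(p_{x^{(1)}},p_{x^{(2)}})$, where
\[
d_{\mathrm{JS}}(p,q)^2=\frac1{2\log2}\int_0^S\Bigl(p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}\Bigr).
\]
\end{definition}

We use three known facts. The function $d_{\mathrm{JS}}$ is a metric~\cite{es,ov}. Each landscape layer is $1$-Lipschitz from the bottleneck distance to the supremum norm~\cite{bubenik}. The bottleneck distance between two Vietoris--Rips diagrams is at most twice the Hausdorff distance $d_H$ between the clouds~\cite{cdo}. The last two give
\begin{equation}\label{eq:stab}
\|f_x-f_{\tilde x}\|_\infty\le2\,d_H(x,\tilde x).
\end{equation}

\subsection{Lipschitz Continuity with the Optimal Constant}

\begin{theorem}[Lipschitz Continuity]\label{thm:lip}
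Let
\[
L=\frac1{\theta S}\sqrt{\frac{8(1-\gamma)}{\log2}} .
\]
For every $\ell\ge0$ and all finite clouds in $\R^d$, of any sizes,
\[
\bigl|T_\ell(x^{(1)},x^{(2)})-T_\ell(\tilde x^{(1)},\tilde x^{(2)})\bigr|
\le L\bigl(d_H(x^{(1)},\tilde x^{(1)})+d_H(x^{(2)},\tilde x^{(2)})\bigr).
\]
If $\gamma=0$, $\ell\ge1$ and $d\ge2\ell+2$, then for every choice of $M,S,\theta$ no smaller constant is valid for all sizes. This remains true if the four clouds have a common size and all their bars lie in $[0,S]$.
\end{theorem}

We need one lemma for the inequality and one for its optimality.

\begin{lemma}[Comparison with the Hellinger Distance]\label{lem:hell}
Positive densities $p,q$ on $[0,S]$ satisfy $d_{\mathrm{JS}}(p,q)\le(2\log2)^{-1/2}\|\sqrt p-\sqrt q\|_{L^2}$.
\end{lemma}

\begin{proof}
The function $\psi(u)=(\sqrt u-1)^2-u\log\frac{2u}{u+1}-\log\frac2{u+1}$ has $\psi(1)=\psi'(1)=0$ and
$\psi''(u)=\frac1{2u^{3/2}}-\frac1{u(u+1)}\ge0$. Hence $\psi\ge0$. Now integrate $q\,\psi(p/q)$.
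\end{proof}

\begin{lemma}[A Movable Bar]\label{lem:bar}
For each $\ell\ge1$ there is $j_0$ with the following property. For all $j\ge j_0$ and $w>0$, some cloud in $\R^{2\ell+2}$ of diameter less than $(j+2)w$ has $[jw,(j+1)w)$ as its only bar in degree $\ell$. For all small $\delta>0$, this bar can be translated by $2\delta$, and no other bar created, by moving each point a distance at most $\delta$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the join of the pentagon $12345$ with $\ell-1$ copies of the $0$-sphere. It is a flag $\ell$-sphere on $2\ell+3$ vertices. Order all pairs of vertices as follows: first the edges of $\Sigma$, ending with $12$, then $13$, then $35$, and then the rest. Assign strictly increasing lengths in $((j-1)w,(j+2)w)$, with $12$ of length $jw$ and $35$ of length $(j+1)w$. For large $j$ these lengths are realized in $\R^{2\ell+2}$, because after rescaling their Gram matrix is close to the positive definite Gram matrix of a regular simplex.

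Before $12$ appears, the complex is a proper subcomplex of $\Sigma$, so $H_\ell=0$. Adding $12$ gives $\Sigma$. Adding $13$ attaches the triangle $123$ to the pentagon, and the resulting inclusion of joins is a homotopy equivalence. Once $35$ is present, the complex is a cone with apex $3$. So the only bar runs from the length of $12$ to that of $35$.

Finally, move $1$ and $2$ directly away from each other by $\delta$ each, and do the same with $3$ and $5$. Both lengths grow by $2\delta$, and for small $\delta$ the order of the pairs is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By the triangle inequality for $d_{\mathrm{JS}}$, it suffices to show $d_{\mathrm{JS}}(p_x,p_{\tilde x})\le L\,d_H(x,\tilde x)$. Unmarked norms of functions are in $L^2[0,S]$. Let $F=\sqrt{f_x+\kappa}$ and $G=\sqrt{f_{\tilde x}+\kappa}$. Then $\|F\|,\|G\|\ge\sqrt{\kappa S}$, and $|F-G|\le d_H(x,\tilde x)/\sqrt\kappa$ pointwise by \eqref{eq:stab}. Since $\sqrt{g_x}=F/\|F\|$ and $\sqrt{g_{\tilde x}}=G/\|G\|$,
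\[
\|F\|\,\|G\|\,\bigl\|\sqrt{g_x}-\sqrt{g_{\tilde x}}\bigr\|^2=\|F-G\|^2-(\|F\|-\|G\|)^2\le\frac S\kappa\,d_H(x,\tilde x)^2 .
\]
Hence $\|\sqrt{g_x}-\sqrt{g_{\tilde x}}\|\le d_H(x,\tilde x)/\kappa$. Adding the same nonnegative number under two square roots does not increase their difference, so $|\sqrt{p_x}-\sqrt{p_{\tilde x}}|\le\sqrt{1-\gamma}\,|\sqrt{g_x}-\sqrt{g_{\tilde x}}|$. Lemma~\ref{lem:hell} now gives the inequality, because $L=\sqrt{1-\gamma}/(\kappa\sqrt{2\log2})$.

For optimality, let $\gamma=0$, take a large integer $n$, and put $w=S/n$. For each integer $j$ with $j_0\le j\le n-3$, take $M$ copies of the cloud of Lemma~\ref{lem:bar}. Rotate each copy so that its points have distinct first coordinates, and translate the copies far apart along the first axis. Call the union $x$.

At scales below $S$ the copies are not joined by any edge. At scales at least $S$, each copy spans a simplex. Distances between different copies equal the differences of first coordinates, up to an error that tends to zero as the spacing grows. So if the points are ordered by first coordinate, the later neighbors of each vertex are pairwise adjacent at every scale at least $S$. Deleting the vertices in this order shows that there is no homology in positive degree at these scales. Thus the bars of $x$ are exactly those of the copies.

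Let $\tilde x$ be obtained by moving every copy as in Lemma~\ref{lem:bar}. The same reasoning applies to $\tilde x$ for small $\delta$. Then $d_H(x,\tilde x)\le\delta$, and $f_{\tilde x}$ is the translate of $f_x$ by $2\delta$, with the same integral over $[0,S]$. The integrand in the definition of $d_{\mathrm{JS}}$ is $(p-q)^2/(4p)+O(|p-q|^3)$. By dominated convergence,
\[
\lim_{\delta\to0}\frac{T_\ell(x,\tilde x)^2}{\delta^2}
=\frac1{2\log2}\int_0^S\frac{(g_x')^2}{g_x}
=\frac1{2\log2}\cdot\frac{\int_0^S(f_x')^2/(f_x+\kappa)}{\int_0^S(f_x+\kappa)} .
\]
Here $0\le f_x\le w/2$, and $|f_x'|=1$ outside a set of measure $O_\ell(w)$. As $n\to\infty$, the right side tends to $1/(2\kappa^2\log2)=L^2$. Since $T_\ell(x,x)=0$, the constant $L$ is optimal.
\end{proof}

\begin{remark}[Comparison with the H\"older bound]
Joint convexity of the Jensen--Shannon divergence gives $T_\ell\le\sqrt{1-\gamma}$. Theorem~\ref{thm:lip} therefore implies a $1/2$-H\"older bound with constant $(\sqrt{1-\gamma}\,L)^{1/2}$. This never exceeds the constant $C_T$ of~\cite{nakayama}, which satisfies $C_T^2\ge16(1-\gamma)/(\theta S\log2)$. For the parameters $(\gamma,\theta,S)=(0,0.011,1)$ recommended there, $C_T\approx5.7\times10^4$ and $L\approx309$. The H\"older bound is below $1$ only for perturbations smaller than about $3\times10^{-10}$, whereas the Lipschitz bound is below $1$ up to about $3\times10^{-3}$.
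\end{remark}

% -----------------------------------------------
\section{Discussion and Conclusion}
% -----------------------------------------------
\subsection{Summary of Contributions}
For fixed $\ell\ge1$, the optimal dimension-free $L^p$ bound for total persistence is
\[
N^{\ell+1}\exp\bigl(-(\log N)^{1/2+o(1)}\bigr)
\]
times the $L^p$ norm of one point, whether or not the points are independent. The corresponding orders are $N$ for total persistence in degree zero and $N^{1/p}$ for maximum persistence, under arbitrary dependence. The PL+JS statistic is Lipschitz, with a constant that does not depend on the dimension, the sample sizes, the degree or the number of layers.

\subsection{Perspectives for Future Research}
The two bounds in Theorem~\ref{thm:main} differ by a factor of order $\sqrt{\log\log N}$ inside the exponential, and we do not know which is closer to the truth. In the lower bound this factor comes from the small probability, roughly $1/k!$, that a random polynomial of degree $k$ splits. It would also be useful to have a realistic value of $c$, and bounds that interpolate between fixed and unrestricted dimension. Finally, we have not determined the optimal Lipschitz constant of $T_\ell$ when $0<\gamma<1$ or $\ell=0$.

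\appendix
% -----------------------------------------------
\section{Complex Gaussian Vectors}\label{app}
% -----------------------------------------------
A standard complex Gaussian vector $\zeta$ has density $\pi^{-d}e^{-\|z\|^2}$ on $\C^d$. Below, $F$ is a holomorphic polynomial.

\begin{enumerate}[label=(G\arabic*)]
\item For $x,y\in\R^d$, we have $\E[(x\cdot\zeta)^i\overline{(y\cdot\zeta)^j}]=\delta_{ij}\,j!\,\ip xy^j$. If $F$ is homogeneous of degree $m$, then $\E[F(\zeta)\overline{(x\cdot\zeta)^m}]=m!\,F(x)$. Both identities follow from $\E[\zeta^\alpha\overline{\zeta^\beta}]=\delta_{\alpha\beta}\,\alpha!$ and the multinomial theorem.

\item For an integer $h\ge1$,
\[
\E|F(\zeta)|^{2h}\le\bigl(\E|F(\sqrt h\,\zeta)|^2\bigr)^h .
\]
This is a case of Janson's holomorphic hypercontractivity~\cite{janson}. For a direct proof, write $\zeta=h^{-1/2}\sum_{i=1}^h\zeta_i$ with independent standard $\zeta_i$. The family $(\sqrt h\,\zeta_i-\zeta)_i$ is independent of $\zeta$, and its law is invariant under multiplication by a complex number of modulus one. Hence $\E[\prod_iF(\sqrt h\,\zeta_i)\mid\zeta]=F(\zeta)^h$, and the conditional Jensen inequality applies.

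\item If $F\not\equiv0$, then $\log|F(\zeta)|$ is integrable and $\log|F(0)|\le\E\log|F(\zeta)|$. The inequality follows from the rotation invariance of $\zeta$ and the subharmonicity of $\log|F|$ on complex lines.

\item Let $s>0$, $v\in\C^d$, and let $R\ge0$ be measurable. Whenever the left side is defined,
\[
\E\log R(v+\sqrt s\,\zeta)\le\log\E R(\sqrt s\,\zeta)+\|v\|^2/s .
\]
This is Jensen's inequality after a change of measure, since the relative entropy of the law of $v+\sqrt s\,\zeta$ with respect to that of $\sqrt s\,\zeta$ is $\|v\|^2/s$.

\item Maurey~\cite{maurey} proved that a standard real Gaussian vector $Z$ and a Borel set $E$ of positive measure satisfy $\E e^{\operatorname{dist}(Z,E)^2/4}\le1/\PP(Z\in E)$. Since $\sqrt2\,\zeta$ is standard in $\R^{2d}$, this reads
\[
\E e^{\operatorname{dist}(\zeta,E)^2/2}\le1/\PP(\zeta\in E).
\]
\end{enumerate}

\end{document}
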